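\documentclass[journal,draftcls,onecolumn,12pt]{IEEEtran}

\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\In}{{\rm In}}
\newcommand{\wt}{{\rm wt}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\hX}{\hat{\mathbf{X}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{A Short Proof of the Equivalence Between Network Codes With Link Errors and Index Codes With Side Information Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, a short proof is given for a theorem of Kim and No: a finite acyclic network, with one finite field symbol per message and per link, has a network code with link errors (NCLE) if and only if the corresponding index coding instance has an index code with side information errors (ICSIE) whose codelength is the number of links. Decoding is exact and the codes may be nonlinear. First, the theorem is proved from the definitions, with no lemma. One direction is a subtraction and the other is the pigeonhole principle. Next, their equivalence for a given index coding instance, which requires each duplicated link to be a function of its original, is proved without going through their ten cases. Finally, the uniqueness statement on which the earlier proofs rest is recovered as a by-product.
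\end{abstract}

\section{Introduction}\label{sec:intro}

In network coding \cite{ACLY}, the nodes of a network forward functions of the symbols that they receive. Network error correction usually bounds the total number of corrupted links \cite{YC}. Kim and No \cite{KN} proposed a local model instead, in which every encoding and decoding function must withstand a prescribed number of errors among its own inputs. A code of this kind is called a network code with link errors (NCLE).

In index coding \cite{BK}, one sender broadcasts to receivers that already hold some of the messages. If each receiver must also withstand a prescribed number of errors in what it holds, the code is called an index code with side information errors (ICSIE) \cite{ICSIE}.

Network coding was reduced to index coding by El Rouayheb, Sprintson, and Georghiades \cite{ESG} for linear codes, and by Effros, El Rouayheb, and Langberg \cite{EEL} for general codes. The main theorem of Kim and No \cite[Theorem 2]{KN} extends the reduction to an NCLE and an ICSIE. For general codes, the harder direction builds a network code from an index code. It has been based on a uniqueness lemma, which says that the codeword and the source messages determine the link messages. In \cite[Claim 1]{EEL}, the lemma is enforced by an extra receiver $\hat{t}_{\rm all}$. Ong, Kliewer, Vellambi, and Yeoh \cite[Proposition 1]{OKVY} obtain it from acyclicity, without that receiver. In \cite{KN}, it is reached through a validity criterion for an ICSIE and a lemma on generalized cycles, called $\bm{\delta}_s$-cycles.

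A second line of work counts vectors, in models without link or side information errors. Riis \cite{Riis} characterized solvable multiple unicast networks by the number of fixed configurations in a guessing game. Mazumdar \cite[Lemmas 2 and 4]{Maz} obtained a storage code as a largest preimage set of an index code, and an index code from translates of a storage code. The closest result is due to Gadouleau \cite{Gad}. He showed that solvability and index solvability of a closure operator coincide, using independent sets of an associated graph and their translates.

The ideas of counting and translating are taken from these works. Our contribution is to apply them directly to the coding functions, so that the theorem of Kim and No needs no uniqueness lemma, auxiliary receiver, auxiliary graph, or distance criterion. A network with $k$ source messages over $\Fq$ has exactly $q^k$ error-free states, and some codeword of the index code has at least $q^k$ preimages. Comparing these two numbers proves the harder direction.

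We also reprove the equivalence for a given index coding instance \cite[Theorem 3 and Corollary 1]{KN}, with one substitution formula in place of the case analysis. The same argument shows that its condition on duplicated links disappears if a different network is used. No result from the literature is assumed in any proof.

Section \ref{sec:prelim} fixes the two models, and Section \ref{sec:equiv} proves the equivalences. Section \ref{sec:prop} recovers the uniqueness lemma and two related facts, and Section \ref{sec:concl} concludes.

\section{Preliminary}\label{sec:prelim}

This section recalls the models of \cite{KN}. Hats mark the messages and functions of an index code.

\subsection{Notations}

\begin{enumerate}
\item $\Fq$ is the field with $q$ elements, and $\Fq^M$ is the set of vectors indexed by a finite set $M$.
\item $\bX_A$ is the restriction of $\bX\in\Fq^M$ to $A\subseteq M$.
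\item $\wt(\bX)$ is the number of nonzero entries of $\bX$. We say that $\bY$ is \emph{within $\delta$} of $\bX$ if $\wt(\bY-\bX)\le\delta$.
\end{enumerate}

\subsection{Network Codes With Link Errors}

A network coding instance $(\bm{\delta},\mathbb{G})$ consists of the following data.
\begin{enumerate}
\item $\mathbb{G}$ is a finite directed acyclic graph with link set $E$. Each link carries one symbol of $\Fq$.
\item The source nodes have no incoming links and hold messages from a finite set $S$. Each message is one symbol of $\Fq$.
\item Each terminal $t\in T$ has no outgoing links and demands the messages in $\mathcal{F}(t)\subseteq S$.
\item $\In(t)$ is the set of links entering $t$. For a link $e$ leaving a node $u$, $\In(e)$ is the set of links entering $u$, or the set of messages of $u$ if $u$ is a source node.
\item Each $i\in E\cup T$ has an error resistance capability $\delta_i\ge 0$.
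\end{enumerate}

Choose any encoding functions $F_e:\Fq^{\In(e)}\to\Fq$ for $e\in E$. A \emph{state} is a list of the symbols in an error-free run of the network, that is, a vector $\bX\in\Fq^{S\cup E}$ with
\begin{equation}
X_e=F_e(\bX_{\In(e)})\quad\text{for all } e\in E.\label{eq:state}
\end{equation}
Evaluating the links in topological order gives exactly one state for each value of $\bX_S$. This is how the global encoding functions $X_e=\bar{F}_e(\bX_S)$ are defined.

\begin{definition}\label{def:ncle}
Encoding functions $F_e$ and decoding functions $D_t:\Fq^{\In(t)}\to\Fq^{\mathcal{F}(t)}$ form a $(\bm{\delta},\mathbb{G})$-NCLE if, for every state $\bX$, link $e$, and terminal $t$,
\begin{enumerate}
\item $F_e(\bY)=X_e$ whenever $\bY$ is within $\delta_e$ of $\bX_{\In(e)}$;
\item $D_t(\bY)=\bX_{\mathcal{F}(t)}$ whenever $\bY$ is within $\delta_t$ of $\bX_{\In(t)}$.
\end{enumerate}
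\end{definition}

This is \cite[Definition 1]{KN}, with two conventions of that paper written out. Errors are measured from the symbols of an error-free run, and terminals must output their demands.

\subsection{Index Codes With Side Information Errors}

An index coding instance $(\bm{\delta}_s,\cG)$ consists of the following data.
\begin{enumerate}
\item The sender has a message vector $\hX\in\Fq^M$.
\item Each of finitely many receivers $R_i$ holds the messages in $\cX_i\subseteq M$ and wants those in $f(i)\subseteq M\setminus\cX_i$.
\item The side information graph $\cG$ has an edge from $R_i$ to each message in $\cX_i$, and an edge from each message in $f(i)$ to $R_i$.
\item $R_i$ has an error resistance capability $\delta_s^{(i)}\ge 0$, which we abbreviate to $\delta_i$.
\end{enumerate}

\begin{definition}\label{def:icsie}
An encoding function $\hat{F}:\Fq^M\to\Fq^N$ and decoding functions $\hat{D}_i:\Fq^N\times\Fq^{\cX_i}\to\Fq^{f(i)}$ form a $(\bm{\delta}_s,\cG)$-ICSIE with codelength $N$ if
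\[
\hat{D}_i(\hat{F}(\hX),\bY)=\hX_{f(i)}
\]
for every $\hX\in\Fq^M$, every $i$, and every $\bY$ within $\delta_i$ of $\hX_{\cX_i}$.
\end{definition}

\section{Equivalences Between an NCLE and an ICSIE}\label{sec:equiv}

We first start from a network and prove the main theorem. We then start from an index coding instance.

\subsection{Equivalence for a Given Network Coding Instance}

The index coding instance \emph{corresponding} to $(\bm{\delta},\mathbb{G})$ is defined in \cite{KN} as follows.
\begin{enumerate}
\item The message set is $M=S\cup E$.
\item Each $i\in E\cup T$ has a receiver $R_i$, with $\cX_i=\In(i)$ and the same capability $\delta_i$.
\item The demands are $f(e)=\{e\}$ for $e\in E$ and $f(t)=\mathcal{F}(t)$ for $t\in T$.
\end{enumerate}

We write the functions of a network code as one family $g=(g_i)$, where $g_e=F_e$ and $g_t=D_t$. Thus $g_i$ maps $\Fq^{\cX_i}$ to $\Fq^{f(i)}$. Such a family is \emph{correct at} $\bX\in\Fq^M$ if
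\begin{equation}
g_i(\bY)=\bX_{f(i)}\quad\text{for all $i$ and all $\bY$ within $\delta_i$ of $\bX_{\cX_i}$.}\label{eq:correct}
\end{equation}
Definition \ref{def:ncle} says that $g$ is an NCLE when it is correct at all of its states.

\begin{theorem}[Kim and No]\label{thm:main}
A network coding instance $(\bm{\delta},\mathbb{G})$ has an NCLE over $\Fq$ if and only if the corresponding index coding instance has an ICSIE over $\Fq$ with codelength $|E|$.
\end{theorem}

\begin{IEEEproof}
Necessity: Let $g$ be an NCLE. Given $\hX$, the sender computes the state $\bX$ with $\bX_S=\hX_S$ and broadcasts $\bZ=\hX-\bX$. This takes $|E|$ symbols because $\bZ_S=\mathbf{0}$. If $\bY$ is within $\delta_i$ of $\hX_{\cX_i}$, then $\bY-\bZ_{\cX_i}$ is within $\delta_i$ of $\bX_{\cX_i}$. Hence $R_i$ decodes by
\[
g_i(\bY-\bZ_{\cX_i})+\bZ_{f(i)}=\bX_{f(i)}+\bZ_{f(i)}=\hX_{f(i)}.
\]

Sufficiency: The encoding function maps $q^{|S|+|E|}$ vectors to at most $q^{|E|}$ codewords, so some codeword $\bm{\sigma}$ has at least $q^{|S|}$ preimages. Put $g_i=\hat{D}_i(\bm{\sigma},\cdot)$. By Definition \ref{def:icsie}, $g$ is correct at each preimage. In particular, each preimage is a state of $g$, since (\ref{eq:correct}) with $i=e$ and no errors is (\ref{eq:state}). But $g$ has only $q^{|S|}$ states. Thus every state is a preimage, and $g$ is an NCLE.
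\end{IEEEproof}

\begin{remark}
The two conversions are those of \cite{ESG}, \cite{EEL}, \cite{KN}, up to a sign in the broadcast. The minus sign lets one formula serve source links, internal links, and terminals. The main saving is in the sufficiency part. The proof in \cite{KN} fixes $\hX_S$, shows that $\hat{F}(\hX_S,\cdot)$ is injective, deduces that it reaches $\bm{\sigma}$, and then matches that preimage with the run of the network. Here, one count over all source vectors replaces the first two steps. Acyclicity enters only through the existence of one state per source vector, which is already needed to define a network code.
\end{remark}

\begin{example}
Let three links $e_1,e_2,e_3$ join a source with one message $s$ to a terminal $t$, where $\delta_t=1$ and $\delta_{e_k}=0$. Repetition with majority decoding is an NCLE. The resulting ICSIE broadcasts $Z_{e_k}=\hat{X}_{e_k}-\hat{X}_s$, and $R_t$ takes the majority of the three symbols $Y_{e_k}-Z_{e_k}$. Conversely, the preimages of $\bm{\sigma}$ are the $q$ vectors $(x,x+\sigma_1,x+\sigma_2,x+\sigma_3)$. They are the states of the network code $F_{e_k}(x)=x+\sigma_k$.
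\end{example}

\subsection{Equivalence for a Given Index Coding Instance}

Now let $(\bm{\delta}_s,\cG)$ be given. We must first decide which messages play the role of links.

\begin{definition}
An \emph{acyclic split} of $\cG$ is a partition $M=S\cup E$, together with a linear order on $M$ in which $S$ comes first, with the following property. Each $e\in E$ is wanted by exactly one receiver $R_e$, which wants nothing else and holds only messages preceding $e$. The other receivers are denoted by $R_t$, $t\in T$.
\end{definition}

The maximal unicast acyclic subgraph chosen in \cite{KN} gives such a split. Maximality will not be needed.

For any family $g$, the equations $X_e=g_e(\bX_{\cX_e})$, $e\in E$, again determine exactly one vector $\bX$ for each $\bX_S$. We still call these vectors states, and we call $g$ a \emph{solution} of $\cG$ if it is correct at all of them. The proof of Theorem \ref{thm:main} used no other property of the network. It therefore shows, for every acyclic split, that
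\begin{equation}
\text{$\cG$ has an ICSIE with codelength $|E|$}\iff\text{$\cG$ has a solution.}\label{eq:split}
\end{equation}

An instance with an acyclic split need not correspond to a network, so we allow two operations. Each takes a receiver $R_j$ and a message $a\in\cX_j$, and replaces $a$ in $\cX_j$ by a new message $a^*$. The message $a^*$ joins $E$ and is wanted by a new receiver of one of the following types.
\begin{enumerate}
\item \emph{Relay:} $\cX_{a^*}=\{a\}$ and $\delta_{a^*}=0$.
\item \emph{Duplication}, for $a\notin S$: $\cX_{a^*}=\cX_a$ and $\delta_{a^*}=\delta_a$.
\end{enumerate}
We place $a^*$ immediately after $a$, or immediately after $S$ if $a\in S$. The split then remains acyclic. Among the ten cases of \cite[Claim 1]{KN}, cases 4)--6) are repaired by duplications and the others by relays of source messages. Thus the following theorem contains \cite[Theorem 3 and Corollary 1]{KN}. As in the proof given there, the functional relation refers to the global encoding functions.

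\begin{theorem}\label{thm:index}
Let $\cG$ have an acyclic split $(S,E)$. Suppose that finitely many relays and duplications turn $\cG$ into an instance $\cG'$ with split $(S,E')$, and that $\cG'$ corresponds to a network $(\bm{\delta},\mathbb{G})$ with link set $E'$.
\begin{enumerate}
\item $\cG'$ has an ICSIE with codelength $|E'|$ if and only if a $(\bm{\delta},\mathbb{G})$-NCLE exists.
\item $\cG$ has an ICSIE with codelength $|E|$ if and only if there is a $(\bm{\delta},\mathbb{G})$-NCLE in which $\bar{F}_{a^*}$ is a function of $\bar{F}_a$ for every duplication.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Part 1) is Theorem \ref{thm:main}. For part 2), we use (\ref{eq:split}) to work with solutions of $\cG$.

Necessity: Carry a solution through the operations. At each step, let $g_j$ read $a^*$ in place of $a$, and let $g_{a^*}$ be the identity for a relay and $g_a$ for a duplication. The new states are the old states extended by $X_{a^*}=X_a$, and the new family is correct at them. We end with an NCLE in which $\bar{F}_{a^*}=\bar{F}_a$ for every duplication.

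Sufficiency: Let $g'$ be an NCLE as stated. Define $\pi:S\cup E'\to S\cup E$ to be the identity on $S\cup E$, with $\pi(a^*)=\pi(a)$. For each receiver $R_i$ of $\cG$, the map $\pi$ is a bijection from its side information set $\cX'_i$ in $\cG'$ onto $\cX_i$.

On the states of $g'$, each added symbol $X_b$ is a function of one preceding symbol $X_c$ with $\pi(c)=\pi(b)$. For a relay, $c$ is its only input in $\cG'$, and for a duplication this is the hypothesis. By induction along the order, there are maps $h_b:\Fq\to\Fq$ with $X_b=h_b(X_{\pi(b)})$ on all states, where $h_b$ is the identity for $b\in S\cup E$. For each receiver $R_i$ of $\cG$, put
\[
g_i(\bY)=g'_i\bigl((h_b(Y_{\pi(b)}))_{b\in\cX'_i}\bigr).
\]
Each wrong entry of $\bY$ affects at most one argument of $g'_i$. Hence $g$ is correct at $\bX_{S\cup E}$ for every state $\bX$ of $g'$. These $q^{|S|}$ distinct vectors are therefore states of $g$, and so they are all of its states. Thus $g$ is a solution.
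\end{IEEEproof}

\begin{remark}
A network can always be reached with the operations used in \cite{KN}. Go through the original set $E$ from last to first, and duplicate the current message until it has at most one holder. The new receivers hold only source messages and messages not yet treated. Thus every link message ends with at most one holder. Then apply one relay to each side information edge that now ends in $S$.

Take a source node for each $s\in S$ and a node for each receiver that is not a relay. Start the link $e\in E'$ at the node of $R_e$, or at the source node of $s$ if $e$ relays $s$. End it at the node of its holder, or at a new node if it has none. Then $\In(i)=\cX'_i$ for all $i$. The network is acyclic because the links increase along every path.
\end{remark}

\begin{example}
The condition on duplications cannot simply be omitted. Let $S=\{s_1,s_2\}$, $E=\{e\}$, and $\cX_e=S$. For $k=1,2$, let $R_{t_k}$ hold $e$ and want $s_k$, and let all capabilities be zero. There is no solution, since one symbol $X_e$ cannot determine both source messages. After one duplication, however, a source node holding both messages has a separate link to each terminal, and an NCLE exists.
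\end{example}

The condition can be avoided by using relays alone. In $\cG$, delete the edges entering the receivers $R_t$, $t\in T$, and reverse all other edges. Make each $s\in S$ a source node holding $s$, and each $R_t$ a terminal with demand $f(t)$ and capability $\delta_t$. Give the link from $R_e$ to $e$ the capability $\delta_e$, and all other links the capability zero. We call the result the \emph{reversed network}.

\begin{corollary}\label{cor:rev}
An index coding instance with an acyclic split $(S,E)$ has an ICSIE with codelength $|E|$ if and only if its reversed network has an NCLE.
\end{corollary}

\begin{IEEEproof}
The message nodes increase along every path, so the network is acyclic. Identify the link from $R_e$ to $e$ with the message $e$, and the link from $a$ to $R_j$ with a relay of $a\in\cX_j$. The corresponding instance is then obtained from $\cG$ by one relay per side information edge. Part 2) of Theorem \ref{thm:index} applies with no duplications.
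\end{IEEEproof}

\begin{remark}
Choudhary, Gummadi, and Krishnan \cite[Theorem 4]{CGK} used essentially this network for scalar linear codes on single unicast instances without errors. The reversed network adds links even when $\cG$ already comes from a network. It therefore does not return the original network, as the construction of \cite{KN} is designed to do. Theorem \ref{thm:index} covers both constructions.
\end{remark}

\section{Some Properties of the Corresponding Index Code}\label{sec:prop}

Proposition 2, Observation 1, and Lemma 2 of \cite{KN} precede the main theorem there. They were not needed above, and they follow from the same count.

\begin{proposition}
Consider an ICSIE with codelength $N$ for the instance corresponding to $(\bm{\delta},\mathbb{G})$.
\begin{enumerate}
\item The codeword and $\hX_S$ determine $\hX_E$. Thus a receiver $\hat{t}_{\rm all}$ that holds $\hX_S$ without errors and wants $\hX_E$ is redundant.
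\item $N\ge|E|$.
\item If $N=|E|$, every $\bm{\sigma}\in\Fq^N$ has exactly one preimage for each value of $\hX_S$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
For any $\bm{\sigma}$, each preimage is a state of the family $(\hat{D}_i(\bm{\sigma},\cdot))_i$, and a state is determined by its source part. This gives 1), and it shows that $\bm{\sigma}$ has at most $q^{|S|}$ preimages. Summing over $\bm{\sigma}$ gives $q^{|S|+|E|}\le q^{N+|S|}$, which is 2). If $N=|E|$, each $\bm{\sigma}$ must attain the bound, which is 3).
\end{IEEEproof}

By 3), the conversion in Theorem \ref{thm:main} involves no search for $\bm{\sigma}$. Any value, such as $\bm{\sigma}=\mathbf{0}$, yields an NCLE.

\section{Conclusions}\label{sec:concl}

For finite acyclic networks, the equivalence between an NCLE and an ICSIE with codelength $|E|$ was proved directly from the definitions. An ICSIE is obtained by broadcasting the difference between the message vector and a state. An NCLE is obtained by fixing a codeword with at least $q^{|S|}$ preimages, which must then be all the states.

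For an index coding instance with an acyclic split, one substitution formula handled every sequence of relays and duplications, provided that each duplicated link is a function of its original. With relays alone, this condition is not needed.

\begin{thebibliography}{99}

\bibitem{ACLY}
R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, pp.~1204--1216, 2000.

\bibitem{YC}
R.~W. Yeung and N.~Cai, ``Network error correction, I: Basic concepts and upper bounds,'' \emph{Commun. Inf. Syst.}, vol.~6, no.~1, 2006.

\bibitem{KN}
J.-W. Kim and J.-S. No, ``Equivalences between network codes with link errors and index codes with side information errors,'' arXiv:1705.09429, 2017.

\bibitem{BK}
Y.~Birk and T.~Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998, pp.~1257--1264.

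\bibitem{ICSIE}
J.-W. Kim and J.-S. No, ``Index coding with erroneous side information,'' arXiv:1703.09361, 2017.

\bibitem{ESG}
S.~El~Rouayheb, A.~Sprintson, and C.~Georghiades, ``On the index coding problem and its relation to network coding and matroid theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~7, pp.~3187--3195, 2010.

\bibitem{EEL}
M.~Effros, S.~El~Rouayheb, and M.~Langberg, ``An equivalence between network coding and index coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~5, pp.~2478--2487, 2015. Numbering follows arXiv:1211.6660.

\bibitem{OKVY}
L.~Ong, J.~Kliewer, B.~N. Vellambi, and P.~L. Yeoh, ``A code equivalence between secure network and index coding,'' arXiv:1804.09888, 2018.

\bibitem{Riis}
S.~Riis, ``Information flows, graphs and their guessing numbers,'' \emph{Electron. J. Combin.}, vol.~14, R44, 2007.

\bibitem{Maz}
A.~Mazumdar, ``On a duality between recoverable distributed storage and index coding,'' arXiv:1401.2672, 2014.

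\bibitem{Gad}
M.~Gadouleau, ``Closure solvability for network coding and secret sharing,'' arXiv:1209.6558, 2012.

\bibitem{CGK}
A.~Choudhary, V.~K. Gummadi, and P.~Krishnan, ``Optimal index codes via a duality between index coding and network coding,'' arXiv:1711.06487, 2017.

\end{thebibliography}

\end{document}
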